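# Standard Transformers and Arithmetic Circuits: Matching Size and Depth for Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that standard transformers and arithmetic circuits have the same complexity on real polynomials of polynomially bounded degree. Size is preserved up to a polynomial and depth up to a constant factor. The transformers consist of softmax attention, ReLU feed-forward networks and layer normalization with a positive stabilizing constant. They use exact arithmetic and arbitrary real weights, their dimension and padding may grow with the input, and they return a polynomial as the quotient of two outputs. The equivalence persists if they only compare the polynomial with an input threshold, provided their margin is bounded below by a power of the difference with polynomially bounded exponent. At polynomial size, constantly many layers therefore give exactly $\mathrm{FAC}^0_{\mathbb R}$. Unrestricted depth gives $\mathrm{VP}$, for which logarithmically many layers suffice.

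## 1 Introduction

Most circuit characterizations of transformers (Vaswani et al., 2017) concern finite alphabets. Merrill and Sabharwal (2023) placed transformers of logarithmic precision in $\mathrm{TC}^0$. With polynomial padding, one obtains exactly uniform $\mathrm{AC}^0$ or $\mathrm{TC}^0$, depending on the precision (Merrill and Sabharwal, 2025; Svete et al., 2026). Less is known about real inputs and exact arithmetic. Dooley et al. (2026) bounded the VC dimension of this model, and Saha et al. (2026) proved lower bounds on the cost of evaluating it.

Ehrmuth and Strieker (2026), following work of Barlag et al. (2024) on graph neural networks, proposed arithmetic circuits as the model for comparison. They related average attention transformers to the class $\mathrm{FSAC}^0_{\mathbb R}[\operatorname{sign}]$. Their result leaves two gaps. First, it replaces the feed-forward networks by arithmetic circuits, because ReLU networks cannot multiply. A single softmax head cannot multiply exactly either (Liu et al., 2025). Second, it is a simulation of encoded circuits and does not give an equality of function classes. We obtain such an equality for the unmodified architecture, at the price of letting the dimension grow.

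**Main Results.** We consider non-uniform families of transformers with exact real arithmetic and polynomial dimension and padding. Let $(f_n)$ be a family of polynomials of polynomially bounded degree, and let $K=K(n)\ge1$. We show that the following are equivalent (Corollary 4.8):

1. Circuits of polynomial size, depth $O(K)$ and unbounded fan-in compute $f_n$.
2. Standard transformers of polynomial size with $O(K)$ layers compute $f_n$ as a quotient of two outputs.
3. Such transformers decide $f_n(x)>y$ with a polynomially bounded margin exponent (Definition 2.3).

The equivalence of the first two statements also holds for average attention.

In one direction, we show that layer normalization alone performs exact products of arbitrarily many factors in a constant number of layers. It has previously been used for approximate division (Akyürek et al., 2023) and as a nonlinearity for classification and approximation (Ni et al., 2024; 2025).

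In the other direction, we recover a circuit for an irreducible polynomial from an arbitrarily small piece of a decision boundary. This extends the factorization method of Bhattacharjee et al. (2025) from polynomials to functions built with exponentials and square roots.

For average attention with stabilizing constant zero, we also characterize all functions computed as quotients, whether polynomial or not (Theorem 4.10).

**Organization.** Section 2 introduces both models. Section 3 turns transformers into circuits. Section 4 develops the opposite simulation in stages and derives the equivalence. The longer proofs are in the Appendix.

## 2 Preliminaries

We write $|v|$ for the Euclidean norm and $[t^i]g$ for the coefficient of $t^i$ in $g$. In statements about a single circuit or transformer, the constants in $O(\cdot)$ and $\operatorname{poly}(\cdot)$ are absolute.

### 2.1 Arithmetic Circuits

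A *circuit* is a directed acyclic graph with input gates, real constants, and addition and multiplication gates of unbounded fan-in. Its *size* counts gates and edges. Its *depth* is the length of its longest path.

Families of polynomial size and constant depth define $\mathrm{FAC}^0_{\mathbb R}$. Restricting multiplication to two arguments gives $\mathrm{FSAC}^0_{\mathbb R}$. A *p-family* is a family of polynomials whose degree and number of variables are polynomially bounded. The class $\mathrm{VP}$ consists of the p-families with circuits of polynomial size.

Additional gates are always named explicitly. We use $\operatorname{sign}$, $\exp$, the square root, $\operatorname{norm}(v)=|v|$, and $\operatorname{inv}(t)=1/t$ with $\operatorname{inv}(0)=0$.

The next lemma is a standard use of Ben-Or's interpolation trick.

**Lemma 2.1.** *Let $g$ have a circuit of size $s$ and depth $K\ge1$, possibly with complex constants.*

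*(a) If $g$ has degree at most $D$ in $t$, then $[t^i]g$ has a circuit of size $\operatorname{poly}(s,D)$ and depth $K+O(1)$ over the same field.*

*(b) The real part of $g$ has a real circuit of size $\operatorname{poly}(s)$ and depth $O(K)$.*

*Proof.* Each coefficient is a fixed linear combination of the values at $t=0,\dots,D$. For (b), store the real and imaginary part of each gate. A product $\prod_{j\le k}(a_j+\mathrm i b_j)$ is a fixed complex linear combination of the values of $\prod_j(a_j+tb_j)$ at $t=0,\dots,k$. ∎

Part (a) also lets us take higher derivatives in one variable and discard terms above a given degree. The overhead in size is polynomial in the degree, and the additional depth is constant.

### 2.2 Standard Transformers

**Definition 2.2.** A *transformer* with $n$ inputs has $N\ge n$ positions, dimension $d$ and $L\ge1$ layers. Position $i$ starts with the vector $x_ie+p_i$, where $e,p_i\in\mathbb R^d$ are parameters and $x_i=0$ for $i>n$. The components are

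$$\operatorname{Att}(Y)_i=\sum_h\sum_j w_{hij}V_hY_j,\qquad \operatorname{FFN}(v)=W_2\operatorname{ReLU}(W_1v+b_1)+b_2,$$

$$\operatorname{LN}(v)=\gamma\odot\frac{v-\mu\mathbf 1}{\sqrt{\sigma^2+\varepsilon}}+\gamma'.$$

- The weights $(w_{hij})_j$ are obtained from the scores $A_hY_i\cdot B_hY_j$ by softmax or by *average attention*, which is uniform on the maximal scores. The index $j$ ranges over all positions, or over $j\le i$ under causal masking.
- The numbers $\mu$ and $\sigma^2$ are the mean and variance of the entries of $v$, and $\varepsilon\ge0$ is the stabilizing constant. If $\sigma=\varepsilon=0$, the fraction is $0$.
- A layer updates the sequence first with $F=\operatorname{Att}$ and then with $F=\operatorname{FFN}$. The *post-norm* update is $Y\leftarrow\operatorname{LN}(Y+F(Y))$. The *pre-norm* update is $Y\leftarrow Y+F(\operatorname{LN}(Y))$, with one more normalization after the last layer. Every sublayer has its own real parameters.

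The *outputs* are affine functions of the final vector at position $N$. The *size* is the maximum of $N$, $d$, $L$, the number of heads and the hidden width.

A *variant* fixes the type of attention, the masking, the placement of normalization and $\varepsilon$. We call it *standard* if it uses softmax and $\varepsilon>0$.

Outputs are bounded, so they cannot equal a nonconstant polynomial on all of $\mathbb R^n$. We therefore read them up to a positive factor.

**Definition 2.3.** Let $U\subseteq\mathbb R^n$, with $U=\mathbb R^n$ unless stated otherwise.

- A transformer *computes $f$ as a quotient* on $U$ if it has outputs $P,Q$ with $Q>0$ and $P=fQ$ on $U$.
- It *decides $f>0$* on $U$ if it has an output $P$ with $P(x)>0\iff f(x)>0$ for all $x\in U$.
- It does so with *margin exponent* $k\ge1$ if, on each bounded subset of $U$, there is a $c>0$ such that $P\ge cf^k$ wherever $f>0$.

No bound on $c$ is required.

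## 3 Simulating Transformers with Circuits

Definition 2.2 translates directly into a circuit of size $\operatorname{poly}(s)$ and depth $O(L)$ with additional gates for $\operatorname{sign}$, $\operatorname{inv}$, $\exp$ and square roots. Here $s$ is the size of the transformer. Indeed, the indicator of $t\ge0$ is a polynomial in $\operatorname{sign}t$. This gives ReLU, and products of such indicators identify the maximal attention scores. We call this circuit the *direct translation*. Our task is to remove its additional gates.

### 3.1 Using the Output Values

We use truncated power series, as in Strassen's (1973) elimination of divisions. Saha et al. (2026) similarly remove exponentials from circuits for matrix products.

**Lemma 3.1.** *Consider a circuit over $\mathbb R$ or $\mathbb C$ of size $s$ and depth $K\ge1$ with additional unary gates. Suppose each of these is analytic near the argument it receives on input $a$. Then the degree-$D$ Taylor polynomial of the output at $a$ has a circuit without additional gates, of size $\operatorname{poly}(s,D)$ and depth $O(K)$.*

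**Theorem 3.2.** *Suppose a transformer of any variant, with size $s$ and $L$ layers, computes a polynomial $f$ of degree $D$ as a quotient on a nonempty open set. Then $f$ has a circuit of size $\operatorname{poly}(s,D)$ and depth $O(L)$.*

### 3.2 Using Only the Decision

If a transformer merely decides $f>0$, its output need not even be an algebraic function. It still determines a small circuit for $f$.

**Theorem 3.3.** *Let $f$ be an irreducible real polynomial of degree $D$ that takes both signs on an open ball $U$. Suppose a standard transformer of size $s$ with $L$ layers decides $f>0$ on $U$.*

*(a) If it has margin exponent $k$, then $f$ has a circuit of size $\operatorname{poly}(s,D,k)$ and depth $O(L)$.*

*(b) Without any margin assumption, $f$ is a coefficientwise limit of polynomials of degree at most $2D$ with circuits of size $\operatorname{poly}(s,D)$ and depth $O(L)$.*

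View $f$ as a polynomial in one distinguished variable. A piece of the decision boundary is the graph of one of its $D$ roots. The other roots may be complex and far from $U$. We reach them by continuing the transformer analytically along the complex hypersurface $f=0$. This changes only the choice of square roots, so the cost stays the same. We then compute a Taylor polynomial of each root and multiply the linear factors, as Bhattacharjee et al. (2025) do for polynomial equations. Part (b) uses a perturbation in the spirit of Bürgisser (2004).

## 4 Simulating Circuits with Transformers

Our construction sets every feed-forward network to zero. Attention moves vectors between positions, and normalization supplies the arithmetic.

### 4.1 Using Normalization Networks

Put
$$\Phi(v)=\frac{(1,v)}{\sqrt{1+|v|^2}}.$$
We say that a unit vector $(z_0,\dots,z_4)$ *encodes* $x$ if
$$z_2z_4>0\quad\text{and}\quad x=\frac{z_0z_1+z_2z_3}{z_2z_4}.\tag{1}$$
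This is the form in which a softmax head can retrieve a single input exactly.

**Definition 4.1.** A *normalization network* consists of nodes arranged in levels. Level $0$ has $n$ nodes, which hold encodings of $x_1,\dots,x_n$. Every other node holds $\Phi(v)$, where $v$ is an affine function of the vectors at lower levels. The top level has a single node. The *size* is the sum of the dimensions of all nodes.

A quantity is *available* if it is an affine function of nodes that always hold unit vectors. So far, all nodes do.

**Lemma 4.2.** *Consider a normalization network of size $S$ with top level $K$. In every variant, there is a transformer of size $\operatorname{poly}(S,K)$ with $K+1$ layers and zero feed-forward networks that outputs the top node, for encodings depending continuously on $x$.*

*If $\varepsilon=0$, the network may also contain nodes $\nu(v)=v/|v|$, where $\nu(0)=0$.*

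Each node receives its own position, which is written to only once. A pair of heads performs this write and cancels at all other positions.

### 4.2 Simulating Division

Normalization divides by a square root. If the argument already lies on a sphere, we can make the radicand a perfect square. The underlying geometry is the classical action of Möbius transformations on the sphere.

Let $z$ and $a$ be unit vectors, $t=a\cdot z$, $c>2$ and $\kappa=\sqrt{c(c-2)}$. Since $|z+a|^2=2+2t$, we have
$$\kappa^2+t^2+c|z+a|^2=(c+t)^2.$$
As $c+t>0$, this gives
$$\Phi\left(\frac{(t,\ \sqrt c\,(z+a))}{\kappa}\right)=\frac{(\kappa,\ t,\ \sqrt c\,(z+a))}{c+t}.\tag{2}$$

**Lemma 4.3.** *Let $u=\alpha+\sum_{j=1}^r b_j\cdot z_j$ for unit nodes $z_j$, and let $\beta=(r\sum_j|b_j|^2)^{1/2}$. If $\alpha>2\beta$, then one further node makes $1/u$ available.*

*Proof.* The case $\beta=0$ is trivial. Otherwise, let $z=(z_1,\dots,z_r)/\sqrt r$ and let $a$ be the unit vector in direction $(b_1,\dots,b_r)$. Then $u=\alpha+\beta t$. With $c=\alpha/\beta$, the first coordinate of (2) is $\kappa\beta/u$. ∎

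We also need a second way of reading the reciprocal from (2). If $y=\sqrt c\,(z+a)/(c+t)$ denotes its last block, then
$$\frac{c}{c+t}=\frac{c}{c-1}\left(1-\frac{a\cdot y}{\sqrt c}\right).\tag{3}$$
The linear part of this expression tends to zero as $c$ grows. This will allow us to divide a second time.

### 4.3 Simulating Unbounded Fan-in

Kung (1976) used partial fractions to compute high powers with two rounds of division. Equation (3) makes his idea work with our restricted division.

**Lemma 4.4.** *Let $u$ be available from nodes of total dimension $m$. Two further levels of size $\operatorname{poly}(k,m)$ make every polynomial in $u$ of degree at most $k$ available.*

*Proof.* We may assume $u=\alpha+\beta t$ with $t=a\cdot z$ as above. There are constants $\omega_j$ such that
$$\prod_{j=1}^k\frac1{1+\tau/j}=\sum_{j=1}^k\frac{\omega_j}{1+\tau/j}.$$
Setting $\tau=0$ shows that $\sum_j\omega_j=1$. For a constant $C>2$, create the nodes (2) with $c_j=jC$. Then
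$$R=\prod_{j=1}^k\frac{c_j}{c_j+t}=\sum_{j=1}^k\omega_j\frac{c_j}{c_j+t}$$
is available.

Express $R$ through the new nodes using (3). As $C\to\infty$, the constant term tends to $1$ and all linear coefficients tend to $0$. Fix $C$ large enough for Lemma 4.3 to apply. One more node then gives $1/R=\prod_j(1+t/c_j)$, a polynomial in $t$ of degree exactly $k$.

Do this in parallel for the degrees $1,\dots,k$. Together with the constant $1$, the results span all polynomials of degree at most $k$. We have used $O(k^2)$ nodes of dimension $O(km)$. ∎

**Example 4.5.** For $k=2$, the value $C=50$ suffices. Here $R=100/(50+t)-100/(100+t)$, and (3) gives $\alpha>1.03$ and $\beta<0.44$. Three nodes therefore compute
$$t^2=5000\,(1/R-1)-150\,t.$$

To pass from powers to products, we use the generating function behind Newton's identities, as in Shpilka and Wigderson (2001).

**Lemma 4.6.** *Let $u_1,\dots,u_k$ be available from nodes of total dimension $m$. Four further levels of size $\operatorname{poly}(k,m)$ make $u_1\cdots u_k$ available.*

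*Proof.* Let $\Lambda$ and $E$ be the degree-$k$ Taylor polynomials of $\log(1+y)$ and $e^y$ at zero. Then
$$F(\tau)=E\Big(\sum_i\Lambda(\tau u_i)\Big)\equiv\prod_i(1+\tau u_i)\pmod{\tau^{k+1}}.$$
The desired product is $[\tau^k]F$. Since $\deg F\le k^2$, it is a fixed linear combination of $F(0),\dots,F(k^2)$. Each of these values needs two rounds of Lemma 4.4. ∎

We can now evaluate a circuit on fractions. Each gate is represented by an available pair $(P,Q)$ with $Q>0$ whose quotient is the value of the gate. Multiplication and addition are given by
$$\Big(\prod_iP_i,\ \prod_iQ_i\Big)\qquad\text{and}\qquad\Big(\sum_iP_i\prod_{j\ne i}Q_j,\ \prod_iQ_i\Big).\tag{4}$$
After each gate we form the node $\Phi(P,Q)$. Its last two coordinates represent the same number. Later gates read only this three-dimensional node, so dimensions do not accumulate with depth.

**Theorem 4.7.** *Let $f$ have a circuit of size $s$ and depth $K$. In every variant, there is a transformer of size $\operatorname{poly}(s)$ with at most $5K+6$ layers and zero feed-forward networks that computes $f$ as a quotient on $\mathbb R^n$. It decides $f>0$ with margin exponent $1$.*

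Combining both directions gives the main result.

**Corollary 4.8.** *Let $(f_n)$ be a p-family and $K=K(n)\ge1$. The following are equivalent.*

1. *The $f_n$ have circuits of polynomial size and depth $O(K)$.*
2. *Transformers of polynomial size with $O(K)$ layers compute $f_n$ as a quotient. Any fixed variant may be used.*
3. *Standard transformers of polynomial size with $O(K)$ layers decide $f_n(x)-y>0$ with margin exponent $\operatorname{poly}(n)$.*

*If each $f_n$ is irreducible and takes both signs, the inequality in statement 3 may be replaced by $f_n(x)>0$. For constant $K$, all statements are equivalent to $(f_n)\in\mathrm{FAC}^0_{\mathbb R}$.*

*Proof.* Theorem 4.7 shows that statement 1 implies the others. Theorems 3.2 and 3.3(a) give the converses, since $f_n(x)-y$ is irreducible and takes both signs. ∎

Results on circuits now carry over to transformers.

**Corollary 4.9.** *For standard transformers of polynomial size and polynomially bounded margin exponent, the following hold.*

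*(a) For a p-family $(f_n)$, they can decide $f_n(x)>y$ if and only if $(f_n)\in\mathrm{VP}$. In that case $O(\log n)$ layers suffice.*

*(b) They can decide $\det X>0$ with $O(\log n)$ layers, but not with a constant number.*

*(c) They can decide $\operatorname{per}X>0$ if and only if $\mathrm{VP}=\mathrm{VNP}$ over $\mathbb R$.*

*Proof.* Apply Corollary 4.8 with the following facts. Every family in $\mathrm{VP}$ has unbounded fan-in circuits of polynomial size and logarithmic depth (Valiant et al., 1983). The determinant is in $\mathrm{VP}$ but has no circuits of polynomial size and constant depth in characteristic zero (Limaye et al., 2021). The permanent is $\mathrm{VNP}$-complete over $\mathbb R$ (Valiant, 1979). Both polynomials are irreducible and take both signs. ∎

### 4.4 Simulating Circuit Extensions

If $\varepsilon=0$, normalizing a scalar computes its sign. The inner product of a vector with its normalization is its norm. With average attention, these operations and division account for everything a transformer does beyond addition and multiplication.

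**Theorem 4.10.** *Fix a variant with average attention and $\varepsilon=0$, and let $K=K(n)\ge1$. A family of functions $\mathbb R^n\to\mathbb R$ is computed as a quotient by transformers of polynomial size with $O(K)$ layers if and only if it has circuits of polynomial size and depth $O(K)$ with additional gates $\operatorname{sign}$, $\operatorname{inv}$ and $\operatorname{norm}$.*

For constant $K$, this class is $\mathrm{FAC}^0_{\mathbb R}[\operatorname{sign},\operatorname{inv},\operatorname{norm}]$. It includes the unbounded products for which Ehrmuth and Strieker introduced a separate multiplicative pooling function.

## 5 Conclusion

For p-families read as quotients, standard transformers and arithmetic circuits agree in size up to a polynomial and in depth up to a constant factor. The same holds for threshold comparisons with polynomially bounded margin exponent. Layer normalization provides all the multiplication that is needed.

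Our transformers have polynomial dimension and depend on the circuit, whereas Ehrmuth and Strieker use one transformer of fixed dimension for each depth. We do not know whether Theorem 4.7 holds in fixed dimension. We also make no claim about rounding, since weights can be large and $Q$ can be small.

It remains open whether the margin assumption is needed at constant depth. Removing it from Theorem 3.3(a) at all depths would prove the factor conjecture (see Bürgisser, 2004) for irreducible real factors that change sign. To see this, let $f$ be such a factor of a nonzero polynomial $g$ with a circuit of size $s$ and arbitrary degree. Near a generic real zero of $f$, one of $\pm g,\pm\partial_i g$ has the sign of $f$. Theorem 4.7 and the strengthened Theorem 3.3 would then give $f$ a circuit of size $\operatorname{poly}(s,\deg f)$.

## Impact Statement

These results concern an idealized model of computation. We see no direct societal risk arising from them.

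## Appendix

### Proofs of Section 3

**Proof of Lemma 3.1.** For every gate $u$, we compute the homogeneous parts $u_0,\dots,u_D$ of the Taylor series of $u(a+x)$. This is immediate for inputs, constants and sums. Write $\hat u(t)=\sum_{i\le D}t^iu_i$.

For a product gate, the required parts are the first $D+1$ coefficients of the product of the polynomials $\hat u(t)$ of its predecessors. For a unary gate $\psi(u)$, they are the first $D+1$ coefficients of
$$\sum_{j=0}^D\frac{\psi^{(j)}(u_0)}{j!}\big(\hat u(t)-u_0\big)^j,$$
where $u_0$ is a constant. These expressions have degree at most $sD$ and $D^2$ in $t$. Apply Lemma 2.1(a) to them, treating the parts already computed as inputs. Each gate adds size $\operatorname{poly}(s,D)$ and constant depth. ∎

**Proof of Theorem 3.2.** Append the computation of $P\cdot\operatorname{inv}(Q)$ to the direct translation. Each unary gate is analytic at every nonzero argument it can receive.

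Go through these gates in topological order. If the argument vanishes identically on the current open set, replace the gate by a constant. Otherwise, shrink the set so that the argument is nowhere zero. In both cases, the gate is analytic on the resulting set.

Now apply Lemma 3.1 at a point of the final set. The degree-$D$ Taylor polynomial of the output is $f$. ∎

For Theorem 3.3 we need the following consequence of Furstenberg's (1967) formula, due to Bhattacharjee et al. (2025).

**Lemma A.1.** *Let $G(x,y)$ be holomorphic near a point where $G=0$ and $\partial_yG\ne0$, and let $y=\varphi(x)$ be the implicit function through that point. Suppose the Taylor polynomial of $G$ of degree $D\ge1$ at that point has a complex circuit of size $S$ and depth $K$. Then the degree-$D$ Taylor polynomial of $\varphi$ has one of size $\operatorname{poly}(S,D)$ and depth $K+O(1)$.*

*Proof.* Move the point to the origin and scale $G$ so that $\partial_yG(0,0)=1$. Replacing $G$ by its Taylor polynomial changes $\varphi$ only in degrees above $D$. For a polynomial $G$ normalized in this way, Corollary 1.6 of Bhattacharjee et al., applied to $G(tx,y)$, states that
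$$\varphi=\sum_{j\ge1}\frac1j\,[y^{j-1}]\,(y-G)^j.$$
Every monomial $x^\alpha y^b$ of $y-G$ satisfies $2\deg x^\alpha+b\ge2$. Thus the $j$-th summand has order at least $(j+1)/2$ in $x$, and only $j\le2D$ matters. Lemma 2.1(a) extracts the coefficients and truncates the result. ∎

**Proof of Theorem 3.3.** For $n=1$ the polynomial $f$ is linear, so assume $n\ge2$.

*Step 1: a real piece of the boundary.* Choose $a,b\in U$ with $f(a)<0<f(b)$. After perturbing $b$, the top homogeneous part of $f$ is nonzero at $b-a$. Take linear coordinates $(x,y)\in\mathbb R^{n-1}\times\mathbb R$ with the $y$-axis in this direction. This change costs polynomial size and constant depth. Now $f$ has degree $D$ in $y$ with a constant leading coefficient $\lambda\ne0$. Its discriminant $\Delta(x)$ is nonzero because $f$ is irreducible.

Every sufficiently close parallel translate of the segment from $a$ to $b$ contains a zero of $f$ in $U$. Choose one with $\Delta(x)\ne0$. The implicit function theorem gives an analytic graph $M\subseteq U$ of simple zeros of $f$ over a ball $B\subseteq\{\Delta\ne0\}$.

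In particular, $f$ is irreducible over $\mathbb C$. Otherwise it would be a constant multiple of a product $q\bar q$, and all its real zeros would be singular. Hence
$$H=\{(x,y)\in\mathbb C^n: f(x,y)=0,\ \Delta(x)\ne0\}$$
is a connected complex manifold. It covers $\{\Delta\ne0\}$ with $D$ sheets.

*Step 2: an analytic function vanishing on $M$.* Replace each occurrence of ReLU by either the identity or zero. This yields finitely many functions, and at every point the output $P$ equals one of them. Each has a circuit of size $\operatorname{poly}(s)$ and depth $O(L)$ with additional gates $\exp$, $\operatorname{inv}$ and square root. Since $\varepsilon>0$, the last two kinds receive positive arguments on all of $\mathbb R^n$. So all these functions are real analytic. The output $P$ itself is continuous.

Let $p\in M$, and let $e_y$ be the unit vector of the $y$-axis. Choose $t_j\to0$ with $f(p+t_je_y)>0$. After passing to a subsequence, $P$ agrees at these points with a single function $g$ from our list. We have $P(p)\le0$ and $P(p+t_je_y)>0$, so $g(p)=P(p)=0$. Therefore $t\mapsto g(p+te_y)$ has a zero of some finite order $m\ge1$. In case (a), $g(p+t_je_y)\ge c'|t_j|^k$ for some $c'>0$, which forces $m\le k$.

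There are countably many pairs $(g,m)$. So for one of them, with $m\le k$ in case (a), $g$ has order exactly $m$ above a subset of $B$ of positive measure. By analyticity,
$$\partial_y^ig\equiv0\text{ on }M\quad(i<m),\qquad \partial_y^mg\not\equiv0\text{ on }M.\tag{5}$$

*Step 3: continuation to all roots.* A *determination* at $p\in\mathbb C^n$ is an evaluation of the circuit for $g$ at $p$ in which all reciprocal and square root gates have nonzero arguments. Either square root may be chosen at each gate. A determination extends uniquely to holomorphic germs at $p$ for all gates, and Lemma 3.1 applies to it.

Fix $p_0\in M$. We construct a connected complex manifold $X$ and a local biholomorphism $\pi\colon X\to H$ with three properties:

- $H\setminus\pi(X)$ has measure zero.
- Each $\xi\in X$ carries a determination at $\pi(\xi)$ whose gate values are holomorphic in $\xi$.
- Some $\xi_0$ above $p_0$ carries the original real determination.

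Start with $X=H$ and process the gates in order. Sums, products and exponentials require no change. At a reciprocal or square root gate, the argument $u$ is holomorphic on $X$ and positive at $\xi_0$. Remove its zero set. This is a proper analytic subset, so $X$ stays connected and its image loses only a null set. For a square root, then replace $X$ by the component of
$$\{(\xi,r):r^2=u(\xi)\}$$
containing $(\xi_0,\sqrt{u(\xi_0)})$. This component is a covering of the previous $X$, so it has the same image in $H$. This completes the construction.

Let $g_\xi$ be the output germ belonging to $\xi$. By the chain rule, $\xi\mapsto\partial_y^ig_\xi(\pi(\xi))$ is holomorphic on $X$. Near $\xi_0$, we can use $x$ as a coordinate, and the real values of $x$ correspond to $M$. By (5) and the identity theorem, these functions vanish on all of $X$ for $i<m$. For $i=m$ the zero set has measure zero.

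Thus almost every point of $H$ has a determination whose output vanishes to order exactly $m$ in $y$ along the nearby part of $H$. The exceptional points project to a null set in $\mathbb C^{n-1}$. Choose $x^0$ outside this set with $\Delta(x^0)\ne0$. Near $x^0$ we have
$$f=\lambda\prod_{i=1}^D\big(y-\varphi_i(x)\big)\tag{6}$$
with holomorphic $\varphi_i$. At each point $(x^0,\varphi_i(x^0))$ there is a determination with output germ
$$g_i=(y-\varphi_i(x))^m\,u_i,$$
where $u_i$ is holomorphic and does not vanish.

*Step 4: part (a).* The function $\varphi_i$ is a simple root of $\partial_y^{m-1}g_i$. Apply Lemma 3.1 to $g_i$ with degree $D+m-1$, and differentiate using Lemma 2.1(a). Lemma A.1 then gives the degree-$D$ Taylor polynomial of $\varphi_i$ in size $\operatorname{poly}(s,D,k)$ and depth $O(L)$.

Insert these polynomials into (6) and discard all terms of degree above $D$ in $x-x^0$. The result is exactly $f$. Lemma 2.1(b) removes the complex constants.

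*Step 5: part (b).* The quotient
$$h_i=\frac{g_i}{\partial_yg_i}=\frac{(y-\varphi_i)\,u_i}{m\,u_i+(y-\varphi_i)\,\partial_yu_i}$$
is holomorphic near $(x^0,\varphi_i(x^0))$ and has $\varphi_i$ as a simple root. For small $\theta\ne0$, the equation $h_i=\theta$ therefore has a holomorphic solution $y=\varphi_{i,\theta}(x)$. Its Taylor coefficients at $x^0$ tend to those of $\varphi_i$ as $\theta\to0$.

At $(x^0,\varphi_{i,\theta}(x^0))$ we have $y\ne\varphi_i$, and so $\partial_yg_i\ne0$. Hence $\varphi_{i,\theta}$ is a simple root of
$$g_i-\theta\,\partial_yg_i=(h_i-\theta)\,\partial_yg_i.$$
The degree-$D$ Taylor polynomial of this function at that point requires only the degree-$(D+1)$ Taylor polynomial of $g_i$ there. Repeating Step 4 with the roots $\varphi_{i,\theta}$ gives circuits of size $\operatorname{poly}(s,D)$ and depth $O(L)$, independently of $m$ and $\theta$. Their polynomials have degree at most $2D$, and their real parts converge to $f$. ∎

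### Proofs of Section 4

**Proof of Lemma 4.2.** We may assume that each node reads only the level directly below it. Indeed, a unit vector $z$ is copied by $\Phi(z)=(1,z)/\sqrt2$, and a node $\nu(v)$ is copied by applying $\nu$ again.

*Normalization.* Following Chiang and Cholak (2022), we store every vector in the form $(w,-w)$ with $w\in\mathbb R^{d'}$ and describe only $w$. Take $\gamma=\mathbf 1/\sqrt{d'}$, $\gamma'=0$ and $\eta=d'\varepsilon$. Then normalization acts as $w\mapsto w/\sqrt{\eta+|w|^2}$.

All feed-forward networks are zero. Suppose a position holds $w$ just after the attention output has been added. The next attention sublayer, or the output map after the last layer, then sees
$$\frac{w}{\sqrt{a+b|w|^2}}.\tag{7}$$
Here $(a,b)=(\eta,1)$ for pre-norm. For post-norm, two normalizations intervene and $(a,b)=(\eta^2,\eta+1)$.

*Layout.* The $n$ input positions come first. They are followed by one *anchor* position and then by one position per node, ordered by level. Each position $g$ owns a private block of coordinates, including a *marker* coordinate with basis vector $e_g$. We set $p_g=e_g$. The input vector $e$ is the basis vector of one further, shared coordinate.

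We write only into the private blocks of node positions, once each. Thus the anchor and every unwritten node position $g$ are seen as constant positive multiples of their marker vectors. In the first layer, input position $i$ is seen as $\lambda_i(e_i+x_ie)$, where $\lambda_i>0$ depends continuously on $x_i$.

*Writing to one position.* Let $g$ be an unwritten node position, and let $j$ be the anchor or an input position. Let $y_k$ be the vector seen at position $k$. Let $\bar y$ be the mean of these vectors over the $N_g\ge2$ positions visible from $g$.

Take two heads. The first has value matrix $V$. Its score is the $e_g$-coordinate of the querying vector times the $e_j$-coordinate of the attended vector. The second has zero scores and value matrix $-V$.

At every position other than $g$, both heads attend uniformly and cancel. At $g$, the first head has a positive score at $j$ and zero scores elsewhere. Under either type of attention, it gives weight $(1-\delta)/N_g$ to every visible position and an extra weight $\delta>0$ to $j$. The pair therefore adds
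$$\delta\,V(y_j-\bar y)\tag{8}$$
at position $g$ and nothing elsewhere.

If $j$ is the anchor, $\delta$ is a constant. The vector $y_j-\bar y$ has a nonzero constant in the anchor's marker coordinate and agrees with $-\bar y$ in all other coordinates. By choosing $V$, we can thus set the block of $g$ to any affine function of $\bar y$. Since blocks are disjoint, this includes every affine function of the vectors seen at earlier node positions.

To realize a node $\Phi(v)$, set its block to $(1,\rho v)$ with $\rho=\sqrt{(a+b)/b}$. By (7), it is next seen as
$$\frac{(1,\rho v)}{\sqrt{a+b}\,\sqrt{1+|v|^2}}.$$
This is $\Phi(v)$ up to fixed factors in each coordinate, which the next linear map absorbs. If $\varepsilon=0$, then $a=0$, and the block $(0,v)$ realizes $\nu(v)$ in the same way. Layer $\ell+1$ writes all nodes of level $\ell$ in parallel.

*Loading the inputs.* It remains to produce level $0$ in the first layer. Let $g$ be the position of the $i$-th node on that level, and let $\bar s$ be the $e$-coordinate of $\bar y$.

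Use (8) with $j=i$. The $e$-coordinate supplies $\delta(\lambda_ix_i-\bar s)$. The anchor's marker coordinate supplies a nonzero constant multiple of $\delta$. A second pair of heads, directed at the anchor, supplies $\bar s$, $\lambda_i$ and constants. We can therefore realize
$$z=\Phi\big(\delta(\lambda_ix_i-\bar s),\ \delta,\ \bar s,\ \lambda_i\big).$$
This vector depends continuously on $x$. It satisfies $z_2z_4=z_0^2\delta\lambda_i>0$ and $z_0z_1+z_2z_3=z_0^2\delta\lambda_ix_i$, so it encodes $x_i$.

We have used at most four heads per node. The top node occupies the last position, where the output map reads it. ∎

**Proof of Theorem 4.7.** We build a normalization network with the following invariant. For each circuit gate at depth $j$, there is a node $\Phi(P,Q)$ at level at most $5(j+1)$ such that $Q>0$ and $P/Q$ is the value of the gate.

For a constant $c$, use $(c,1)$. For an input, use the numerator and denominator in (1). For an addition or multiplication gate, use (4), where $(P_i,Q_i)$ are the last two coordinates of the nodes of its predecessors. In each case, Lemma 4.6 makes $P$ and $Q$ available within four levels. A fifth level forms $\Phi(P,Q)$.

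The construction for one gate reads nodes of total dimension $O(s)$ and takes $O(s)$ products of $O(s)$ factors. It has size $\operatorname{poly}(s)$ regardless of the depth of the gate, and hence so does the whole network.

Keep only the inputs and the nodes needed for the output gate, and apply Lemma 4.2. The transformer has at most $5K+6$ layers. The last two coordinates of the top node give outputs $P'=fQ'$ and $Q'>0$. As $Q'$ is continuous on $\mathbb R^n$, it has a positive lower bound on every bounded set. So the margin exponent is $1$. ∎

**Proof of Theorem 4.10.** For these variants, the direct translation contains no exponentials. Its square roots have the form $\sigma=|v-\mu\mathbf 1|/\sqrt d$, so they can be replaced by norm gates. Appending $P\cdot\operatorname{inv}(Q)$ gives the required circuit.

For the converse, we extend the proof of Theorem 4.7 using nodes $\nu$. If $u$ is an available scalar, then $\nu(u)=\operatorname{sign}u$. The second coordinate of the unit node $\Phi(\nu(u))$ is $(\operatorname{sign}u)/\sqrt2$. Hence $\operatorname{sign}u$ becomes available, and by Lemma 4.4 so does $\operatorname{zero}(u)=1-(\operatorname{sign}u)^2$.

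For a vector $u$ of available quantities, compute $\zeta=\prod_i\operatorname{zero}(u_i)$. The vector $(\zeta,u)$ never vanishes, so $\nu(\zeta,u)$ is a unit node. Lemma 4.6 then makes
$$|u|=(0,u)\cdot\nu(\zeta,u)$$
available.

The gates $\operatorname{sign}$, $\operatorname{inv}$ and $\operatorname{norm}$ are now represented by the pairs
$$(\operatorname{sign}P,\ 1),\qquad\big(PQ,\ P^2+\operatorname{zero}(P)\big),\qquad\Big(\Big|\big(P_i\prod_{j\ne i}Q_j\big)_i\Big|,\ \prod_iQ_i\Big).$$
Each pair has a positive second entry and the correct quotient, also when an argument is zero. Each needs constantly many levels and polynomial size. Lemma 4.2 completes the proof. ∎
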